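\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\xs}{\xi^{\mathrm{seq}}}
\newcommand{\xp}{\xi^{\mathrm{par}}}

\begin{document}

\title{Under Kraus span conditions, sequential and parallel discrimination
of nearby quantum channels agree to leading order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

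\begin{abstract}
Sequential strategies do not increase the asymptotic Fisher information of a
quantum channel, but they can increase the Chernoff exponent of a pair of
channels. We ask which behavior prevails for two nearby members $\cN_0$ and
$\cN_\theta$ of a smooth, finite-dimensional family of constant Kraus rank.
The answer depends on the span of the products $(K_i^0)^\dag K_j^\theta$ of
their Kraus operators. Suppose that, near $\theta=0$, this span has constant
dimension and contains the identity, as it does whenever the right logarithmic
derivative Fisher information is finite there. We then determine the Chernoff
and Hoeffding exponents to order $\theta^2$, the latter at all but at most one
rescaled rate. To this order, the exponents are the same for sequential and
parallel strategies, and they are given by a single-letter
Wigner--Yanase--Dyson information. If instead the span misses the identity, the
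sequential Chernoff exponent stays bounded away from zero as $\theta\to0$. For
a Hamiltonian evolution followed by arbitrary noise there is no third case, and
the first case occurs exactly when every power of the Hamiltonian lies in the
Kraus span of the noise. Finally, we solve an example in which the dimension of
the span jumps. There the sequential and parallel Fisher informations are equal
for every number of channel uses, while the limiting ratio of the Chernoff
exponents can be any number greater than one.
\end{abstract}

\tableofcontents

\section{Introduction}

Discriminating two quantum channels and estimating a parameter of a quantum
channel call for the same resources: one queries an unknown device $n$ times
and measures at the end. In a parallel strategy, all inputs are prepared
beforehand. In a sequential strategy, each input may depend coherently on the
earlier outputs. When the two channels are close, one expects the
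discrimination problem to turn into an estimation problem.

For distributions and states, this expectation has a precise form. The Chernoff
exponent of two members $p_0$ and $p_\theta$ of a regular family of
distributions is
\begin{equation}
\xi(\theta)=\frac{\theta^2}{8}I_F+o(\theta^2),
\label{eq:classical}
\end{equation}
where $I_F$ is the Fisher information. For quantum states the exponent is
$-\ln\min_s\Tr[\rho_0^s\rho_\theta^{1-s}]$ \cite{Aud07,NS09}, and
\eqref{eq:classical} holds with the Wigner--Yanase information in place of
$I_F$ \cite{Aud07,Cal08}. The values $s\neq1/2$ govern the Hoeffding trade-off
between the two kinds of error, and they lead to the Wigner--Yanase--Dyson
informations \cite{Has93}.

For channels, the two tasks look quite different. Single-parameter estimation
is well understood. The symmetric logarithmic derivative (SLD) Fisher
information of $n$ uses grows either linearly or quadratically in $n$, the
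latter being called Heisenberg scaling. Its leading coefficient has a
single-letter formula and is the same for sequential and parallel strategies
\cite{ZJ21,KGAD23}. In discrimination, the two classes of strategies have the
same Stein exponent \cite{FFRS20}, but their Chernoff exponents can differ
\cite{HHLW10,SHW22}. The sequential exponent can even be infinite, with or
without perfect discrimination after finitely many uses \cite{DFY09,DE27}.
Exact Chernoff and Hoeffding exponents are known for special classes, such as
classical \cite{Hay09}, classical--quantum \cite{SHW22}, and
environment-seizable \cite{WBHK20} pairs; see \cite{PL17} for nearby
teleportation-covariant channels. For general channels there are upper and
lower bounds, both on the exponents \cite{WBHK20,KW21,HW26} and on the number
of queries \cite{NW25}.

Katariya and Wilde \cite{KW21} connected the two tasks at the level of bounds.
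They limited sequential estimation by the right logarithmic derivative (RLD)
Fisher information and sequential discrimination by the geometric R\'enyi
relative entropy, and they showed that the former is the second-order term of
the latter. These bounds have since been extended to indefinite causal order
\cite{HW26}, and the cases of equality in the RLD bound are known \cite{Hay26}.
In this paper we ask whether the connection also holds for the optimal
exponents. \emph{Is the error exponent of two nearby channels governed by a
Fisher information, and does the sequential advantage disappear in this limit,
as it does in estimation?}

We answer both parts affirmatively for smooth families of constant Kraus rank
that satisfy two linear-algebraic conditions on their Kraus operators. The
conditions hold when the RLD Fisher information is finite near the point of
interest, and in particular at every channel with a positive definite Choi
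operator. The relevant information quantity is in general neither the SLD nor
the RLD one, and it can be much larger than the Wigner--Yanase information of a
single channel use. We also show that neither condition can be dropped, even
for families that do not admit Heisenberg scaling.

Our proofs draw on several earlier ideas. The information quantity extends the
minimization over Kraus representations in \cite{FI08,DKG12,ZJ21}, by means of
an integral representation of the kind used for monotone metrics \cite{LR99}.
The parallel strategy uses a purified mixture of tensor powers, as in
\cite{CKR09}, and we analyze it by an integration by parts familiar from the
van Trees inequality \cite{GL95}. The main work is the converse, because a
bound on the Fisher information does not control exponentially small errors. We
let the Kraus representation depend analytically on a point of a strip, in the
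manner of complex interpolation \cite{BL76}, and we turn the result into a
matrix product operator on the environments of the $n$ channel uses.

Section~\ref{sec:summary} lists the results. Sections~\ref{sec:prelim}
and~\ref{sec:setting} fix the notation and the setting.
Section~\ref{sec:info} introduces the information quantity, and
Section~\ref{sec:limits} proves the main theorem and applies it to an example.
Section~\ref{sec:connections} treats families that violate the conditions, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Summary of results}
\label{sec:summary}

All systems are finite-dimensional, and all families are twice continuously
differentiable and of constant Kraus rank. Let $\cS_\theta$ be the span of the
products $(K_i^0)^\dag K_j^\theta$ of Kraus operators. Our two conditions are
that, near $\theta=0$, (K1) $\dim\cS_\theta$ is constant and (K2)
$I\in\cS_\theta$.

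\begin{enumerate}
\item In Section~\ref{sec:info}, for families satisfying (K1) and (K2), we
define a function $\Phi(s)$ on $[0,1]$. It is the supremum of an explicit
concave function of a single channel input state.

\item In Section~\ref{sec:limits}, we prove under (K1) and (K2) that the
sequential and parallel Chernoff exponents both equal
$\theta^2\Phi(1/2)+o(\theta^2)$. We also obtain the Hoeffding exponent to this
order at each rate $r\theta^2$ with $r\neq\Phi(0)$, and the leading term of the
query complexity when $\Phi(1/2)>0$.

\item In Section~\ref{sec:gadc}, we evaluate $\Phi(1/2)$ for a phase followed
by generalized amplitude damping.

\item In Section~\ref{sec:gap}, we show that if $I\notin\cS_\theta$ for all
small $\theta\neq0$, then the sequential Chernoff exponent stays bounded away
from zero. This gives a dichotomy for analytic families satisfying (K1), which
include every Hamiltonian evolution followed by a fixed channel.

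\item In Section~\ref{sec:jump}, we give families that satisfy (K2) but not
(K1), for which sequential strategies improve the leading term of the Chernoff
exponent by any prescribed factor.
\end{enumerate}

\section{Quantum information preliminaries}
\label{sec:prelim}

We write $|Y|^2:=Y^\dag Y$ and $\Re Y:=(Y+Y^\dag)/2$, and $\|Y\|$ denotes the
operator norm. Identity factors in tensor products are omitted. For a state
$\sigma$ on $A$ and operators $Y,Z:A\to BE$, set
\begin{equation}
\langle Y,Z\rangle_\sigma:=\Tr[\sigma Y^\dag Z],\qquad
\|Y\|_\sigma^2:=\langle Y,Y\rangle_\sigma .
\end{equation}

We use the following inequality from \cite{Aud07}. For states $\rho,\rho'$,
numbers $u,v>0$, and $s\in(0,1)$, there is an operator $0\leq\Lambda\leq I$
such that
\begin{equation}
u\Tr[(I-\Lambda)\rho]+v\Tr[\Lambda\rho']\leq
u^sv^{1-s}\Tr[\rho^s\rho'^{\,1-s}].
\label{eq:audenaert}
\end{equation}
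For $s,p\in(0,1)$, let $\nu_s(p):=\frac{\sin\pi s}{\pi}p^{1-s}(1-p)^s$. The
standard integral representation of $x^s$ gives, for $x,y\geq0$,
\begin{equation}
sx+(1-s)y-x^sy^{1-s}=\int_0^1\nu_s(p)\frac{(x-y)^2}{px+(1-p)y}\,dp,
\label{eq:integral}
\end{equation}
with $0/0:=0$. The beta integral gives $\int_0^1\nu_s(p)\,dp=s(1-s)/2$ and
$\int_0^1\frac{\nu_s(p)}{p(1-p)}\,dp=1$.

For real $s$, define the vertical lines
\begin{equation}
\partial_+^s:=\{z\in\mathbb{C}:\Re z=1-s\},\qquad
\partial_-^s:=\{z\in\mathbb{C}:\Re z=-s\}.
\end{equation}
For $s\in[0,1]$, let $\mu=\mu_++\mu_-$ be the harmonic measure at $z=0$ of the
strip between them, with $\mu_\pm$ carried by $\partial_\pm^s$. It is a point
mass when $s\in\{0,1\}$. Thus $\int u\,d\mu=u(0)$ for every bounded continuous
$u$ on the closed strip that is harmonic inside. The masses of $\mu_+$ and
$\mu_-$ are $s$ and $1-s$. Taking $u(z)=e^{ik\Im z}\sinh(k(1-s-\Re z))$ with
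real $k\neq0$ gives
\begin{equation}
\int e^{ik\Im z}\,d\mu_-(z)=\frac{\sinh(k(1-s))}{\sinh k}.
\label{eq:harmonic}
\end{equation}
An \emph{exponential polynomial} is a finite sum $X(z)=\sum_kX_ke^{kz}$ with
operator coefficients and \emph{rational} frequencies $k$.

\section{Setting of discrimination for nearby channels}
\label{sec:setting}

We call a family $\{\cN_\theta\}_\theta$ of channels from $A$ to $B$
\emph{smooth} if, near $\theta=0$, it has twice continuously differentiable
Kraus operators $K_j^\theta$ that are linearly independent at $\theta=0$. The
Kraus rank is then constant near zero. The isometry
\begin{equation}
V_\theta:=\sum_jK_j^\theta\otimes|j\rangle_E,\qquad V:=V_0,
\end{equation}
is a dilation of $\cN_\theta$. Linear independence means that
$\Tr_B[V\sigma V^\dag]>0$ for every $\sigma>0$. We denote the Choi operator of
$\cN_\theta$ by $\Gamma_\theta$, and a dot denotes a derivative in $\theta$.

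\subsection{Strategies and error exponents}

An unknown channel is either $\cN_0$ or $\cN_\theta$, where $\theta\neq0$ is
known. A sequential strategy interleaves $n$ calls to it with arbitrary
channels that act on the output and a quantum memory. It ends with a
measurement $\{\Lambda,I-\Lambda\}$, where $\Lambda$ stands for the guess
$\cN_0$. A parallel strategy applies all $n$ calls at once to part of a joint
state. Strategies may depend on $\theta$ and $n$.

We purify the initial state and the intermediate channels, and we dilate the
$i$th call with an environment $E_i$. This gives final vectors $\Psi_0$ and
$\Psi_\theta$ under the two hypotheses. The strategy never acts on
$E^n=E_1\cdots E_n$. Its error probabilities are
\begin{equation}
\alpha_n:=\langle\Psi_0|(I-\Lambda)|\Psi_0\rangle,\qquad
\beta_n:=\langle\Psi_\theta|\Lambda|\Psi_\theta\rangle .
\end{equation}
For either class of strategies, the Chernoff and Hoeffding exponents are
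\begin{align}
\xi(\theta)&:=\lim_{n\to\infty}\sup\Big\{-\frac1n\ln\frac{\alpha_n+\beta_n}{2}\Big\},\\
B(r,\theta)&:=\lim_{n\to\infty}\sup\Big\{-\frac1n\ln\alpha_n:\beta_n\leq e^{-nr}\Big\},
\end{align}
where the suprema run over the class. Here $\lim$ may be read as either
$\liminf$ or $\limsup$, and all statements below hold for both readings. The
query complexity $n(\varepsilon,\theta)$ is the least $n$ for which
$(\alpha_n+\beta_n)/2\leq\varepsilon$ is attainable. We add the superscript seq
or par when the class matters.

\subsection{Kraus span conditions}

Define
\begin{align}
\cS_\theta&:=\operatorname{span}\{(K_i^0)^\dag K_j^\theta\}_{i,j}
=\{V^\dag CV_\theta:C\text{ an operator on }E\},\\
\cK&:=\{X\text{ an operator on }E:V^\dag XV=0\}.
\end{align}
The space $\cS:=\cS_0$ is the usual Kraus span. It contains $I$, and both $\cS$
and $\cK$ are closed under adjoints. Heisenberg scaling at $\theta=0$ is
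possible if and only if $V^\dag\dot V_0\notin\cS$ \cite{ZJ21}. Our conditions
are that, for all $\theta$ near zero,
\begin{equation}
\text{(K1)}\quad\dim\cS_\theta=\dim\cS,\qquad\qquad
\text{(K2)}\quad I\in\cS_\theta .
\end{equation}

\begin{proposition}
\label{prop:classes}
A smooth family satisfies (K1) and (K2) in each of the following cases:
(i) its RLD Fisher information is finite near $\theta=0$, that is,
$\operatorname{supp}\dot\Gamma_\theta\subseteq\operatorname{supp}\Gamma_\theta$
there; (ii) $\cS$ consists of all operators on $A$.
\end{proposition}

\begin{proof}
(i) The projection $\Pi$ onto $\operatorname{supp}\Gamma_\theta$ is
differentiable because the rank is constant. Differentiating
$\Pi\Gamma_\theta=\Gamma_\theta$ gives
$\dot\Pi\Gamma_\theta=(I-\Pi)\dot\Gamma_\theta=0$. Hence $\dot\Pi\Pi=0$ and
$\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi=0$. So the span of the $K_j^\theta$ is constant,
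and $\cS_\theta=\cS$. (ii) The map $C\mapsto V^\dag CV_\theta$ is onto at
$\theta=0$, and surjectivity is an open condition.
\end{proof}

Case (i) includes every smooth family with $\Gamma_0>0$. Case (ii) includes
every smooth family through a nontrivial amplitude damping or erasure channel.

\begin{lemma}
\label{lem:span}
Let a smooth family satisfy (K1) and (K2). There is a constant $c$ such that,
for small $\theta$, each $Y\in\cS_\theta$ equals $V^\dag CV_\theta$ for some
$C$ with $\|C\|\leq c\|Y\|$. Moreover, after replacing $V_\theta$ by
$e^{i\theta h}V_\theta$ for a suitable Hermitian $h$ on $E$, the expansion
$V_\theta=V+\theta D+\theta^2D_2+o(\theta^2)$ satisfies
\begin{equation}
V^\dag D=0,\quad 2\Re(V^\dag D_2)=-|D|^2,\quad V^\dag D_2\in\cS,\quad
V^\dag XD\in\cS\ \text{ for all }X\in\cK .
\label{eq:gauge}
\end{equation}
\end{lemma}

\begin{proof}
On a fixed complement of $\cK$, the map $C\mapsto V^\dag CV_\theta$ is bounded
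below uniformly for small $\theta$. Its image has dimension $\dim\cS$, so it is
all of $\cS_\theta$ by (K1). This proves the first claim. By compactness, it
follows that any limit as $\theta\to0$ of elements of $\cS_\theta$ lies in
$\cS$.

By (K2), this applies to $(V^\dag V_\theta-I)/\theta$. Hence the anti-Hermitian
operator $V^\dag\dot V_0$ equals $-iV^\dag hV$ for some Hermitian $h$. The
replacement changes neither $\cN_\theta$ nor $\cS_\theta$, and it gives
$V^\dag D=0$. The second relation in \eqref{eq:gauge} follows from
$|V_\theta|^2=I$. The last two follow by taking limits of
$(V^\dag V_\theta-I)/\theta^2$ and $V^\dag XV_\theta/\theta$.
\end{proof}

Throughout Sections~\ref{sec:info} and~\ref{sec:limits}, the family is smooth,
satisfies (K1) and (K2), and is dilated so that \eqref{eq:gauge} holds.

\section{Wigner--Yanase--Dyson information of a channel family}
\label{sec:info}

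\subsection{Definition and basic properties}

\begin{definition}
For a state $\sigma>0$ on $A$ and $p,s\in(0,1)$, let
\begin{align}
J_p(\sigma)&:=\min_{X\in\cK}\Big\{\frac1p\|D+XV\|_\sigma^2
+\frac1{1-p}\|D-X^\dag V\|_\sigma^2\Big\},\label{eq:Jp}\\
\Phi_s(\sigma)&:=\int_0^1\nu_s(p)J_p(\sigma)\,dp .
\end{align}
Extend $\Phi_s(\sigma)$ to $s\in\{0,1\}$ by continuity, and set
$\Phi(s):=\sup_{\sigma>0}\Phi_s(\sigma)$.
\end{definition}

With this normalization, a family of distributions has
$\Phi(s)=s(1-s)I_F/2$. The minimizer in \eqref{eq:Jp} is unique by strict
convexity. The substitution $X\mapsto-X^\dag$ therefore shows that
$J_p=J_{1-p}$ and that the minimizer at $p=1/2$ is anti-Hermitian. So
\begin{equation}
I_F^\infty:=\sup_{\sigma>0}J_{1/2}(\sigma)
\end{equation}
is the minimax form of the asymptotic SLD Fisher information per channel use
\cite[Theorem~2]{ZJ21}.

The integral can be evaluated. Fix $\sigma>0$, and give $\cK$ the inner product
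$(X,Y):=\langle XV,YV\rangle_\sigma$. Define a positive definite linear map
$\Delta$ on $\cK$ by $(X,\Delta X)=\|X^\dag V\|_\sigma^2$. Write
$D=TV+D_\perp$, where $T\in\cK$ and $D_\perp$ is orthogonal to $\cK V$, and put
$L:=T+T^\dag$. In terms of $Y=X+T$,
\begin{equation}
\begin{aligned}
\|D+XV\|_\sigma^2&=\|D_\perp\|_\sigma^2+(Y,Y),\\
\|D-X^\dag V\|_\sigma^2&=\|D_\perp\|_\sigma^2+(L-Y,\Delta(L-Y)).
\end{aligned}
\label{eq:two-norms}
\end{equation}

\begin{proposition}
\label{prop:explicit}
For $s\in[0,1]$ and $\sigma>0$,
\begin{equation}
\Phi_s(\sigma)=\|D_\perp\|_\sigma^2+(L,g_s(\Delta)L),\qquad
g_s(x):=\frac{x(1-s+sx-x^s)}{(x-1)^2},
\label{eq:explicit}
\end{equation}
where $g_s(1):=s(1-s)/2$. The function $\Phi_s$ is concave in $\sigma$, and
\begin{equation}
\frac18I_F^\infty\leq\Phi(1/2)=\max_{s\in[0,1]}\Phi(s)\leq\frac14I_F^\infty .
\label{eq:sandwich}
\end{equation}
In case (i) of Proposition~\ref{prop:classes}, $\Phi(0)=0$.
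\end{proposition}

\begin{proof}
Minimizing over $Y$ in an eigenbasis of $\Delta$ gives
\begin{equation}
J_p(\sigma)=\frac{\|D_\perp\|_\sigma^2}{p(1-p)}
+\Big(L,\frac{\Delta}{p\Delta+1-p}L\Big),
\end{equation}
and \eqref{eq:explicit} follows from \eqref{eq:integral}. Concavity in $\sigma$
holds because \eqref{eq:Jp} is a minimum of linear functions. As a function of
$s$, $\Phi_s(\sigma)$ is concave by \eqref{eq:explicit} and symmetric about
$1/2$, so it is largest at $1/2$. Since $J_p$ is convex in $p$ and symmetric,
$J_p\geq J_{1/2}$. Inserting the minimizer for $p=1/2$ into \eqref{eq:Jp} gives
$J_p\leq J_{1/2}/(4p(1-p))$. Integrating these two bounds gives
\eqref{eq:sandwich}. In case (i) the span of the Kraus operators is constant,
so $D=TV$ for some operator $T$ on $E$. Then $V^\dag D=0$ forces $T\in\cK$, and
hence $D_\perp=0$.
\end{proof}

\subsection{Analytic families of Kraus representations}

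For the converse we need a bound that holds for all input states at once. Given
$s\in[0,1]$ and an exponential polynomial $X$ with coefficients in $\cK$,
define the following positive semi-definite operator on $A$:
\begin{equation}
\mathcal{C}_s(X):=\int|D+X(z)V|^2\,d\mu_+(z)+\int|D-X(z)^\dag V|^2\,d\mu_-(z).
\end{equation}

\begin{proposition}
\label{prop:analytic}
For every $s\in[0,1]$, $\inf_X\|\mathcal{C}_s(X)\|\leq\Phi(s)$.
\end{proposition}

\begin{proof}
We start with a scalar problem. For $x>0$ with $x\neq1$, set
\begin{equation}
y_x(z):=\frac{x-x^{s+z/2}}{x-1},\qquad v_x(z):=\frac{x(1-x^{-z/2})}{x-1}.
\end{equation}
On $\partial_+^s$ we have $\bar z=2-2s-z$, so that $\overline{y_x}=v_x$. On
$\partial_-^s$ we have $\bar z=-2s-z$, so that $x(\overline{y_x}-1)=v_x$. Using
$v_x(0)=0$, and \eqref{eq:harmonic} with $k=-\frac12\ln x$, we find that
\begin{equation}
\begin{aligned}
\int|y_x|^2d\mu_++x\int|1-y_x|^2d\mu_-&=\int v_xy_x\,d\mu-\int v_x\,d\mu_-\\
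&=\frac{x}{x-1}\Big(\frac{x-x^s}{x-1}-1+s\Big)=g_s(x).
\end{aligned}
\label{eq:scalar}
\end{equation}

Fix $\sigma>0$ and decompose $L=\sum_xL_x$ into eigenvectors of $\Delta$ with
distinct eigenvalues $x$. For each $x$, choose $x'\neq1$ near $x$ with $\ln x'$
rational. Then $X(z):=\sum_xy_{x'}(z)L_x-T$ is an exponential polynomial. By
\eqref{eq:two-norms} and \eqref{eq:scalar},
\begin{equation}
\Tr[\sigma\,\mathcal{C}_s(X)]\leq\|D_\perp\|_\sigma^2
+\sum_x\max\{1,x/x'\}\,g_s(x')\,(L_x,L_x).
\end{equation}
Letting $x'\to x$ shows that $f(\sigma):=\inf_X\Tr[\sigma\,\mathcal{C}_s(X)]$
is at most $\Phi(s)$ for $\sigma>0$. The function $f$ is concave and
nonnegative, so
$(1-\varepsilon)f(\sigma)\leq f((1-\varepsilon)\sigma+\varepsilon I/\dim A)$.
Hence $f\leq\Phi(s)$ on all states. Finally, $\Tr[\sigma\,\mathcal{C}_s(X)]$ is
convex in $X$ and linear in $\sigma$, which ranges over a compact convex set.
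The minimax theorem \cite{Fan53} gives
$\inf_X\|\mathcal{C}_s(X)\|=\max_\sigma f(\sigma)$.
\end{proof}

\section{Limits on the discrimination of nearby channels}
\label{sec:limits}

The function $\Phi$ decides which pairs of error exponents
$(\theta^2a,\theta^2b)$ are attainable.

\begin{theorem}
\label{thm:main}
Let $\{\cN_\theta\}_\theta$ be a smooth family satisfying (K1) and (K2), and
let $a,b\geq0$.
\begin{enumerate}
\item[(i)] Suppose that $sa+(1-s)b<\Phi(s)$ for some $s\in[0,1]$. Then there
are $\eta,\theta_0>0$ such that, for all $n$ and all $|\theta|\leq\theta_0$,
some parallel strategy satisfies
\begin{equation}
\alpha_ne^{n\theta^2a}+\beta_ne^{n\theta^2b}\leq2e^{-\eta n\theta^2}.
\label{eq:direct}
\end{equation}
\item[(ii)] Suppose that $sa+(1-s)b>\Phi(s)$ for all $s\in[0,1]$. Then there
are $c,\eta,\theta_0>0$ such that, for all $n$ and all $|\theta|\leq\theta_0$,
every sequential strategy satisfies
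\begin{equation}
\alpha_ne^{n\theta^2a}+\beta_ne^{n\theta^2b}\geq c\,e^{\eta n\theta^2}.
\label{eq:converse}
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Achievability by parallel strategies}

\begin{proposition}
\label{prop:probe}
Let $\sigma>0$, $s\in(0,1)$, and $t<\Phi_s(\sigma)$. There are an integer $m$
and a $\theta$-independent probe for $m$ parallel calls whose output states
$\rho_\theta$ satisfy $\Tr[\rho_0^s\rho_\theta^{1-s}]\leq e^{-mt\theta^2}$ for
all small $\theta$.
\end{proposition}

\begin{proof}
Consider first any probe. Let $\Psi$ and $\dot\Psi$ be its purified output and
the derivative of that vector at $\theta=0$. Diagonalize
$\rho_0=\sum_ix_i|e_i\rangle\langle e_i|$ and
$\rho_\theta=\sum_jy_j|e_j'\rangle\langle e_j'|$. By \eqref{eq:integral},
\begin{equation}
1-\Tr[\rho_0^s\rho_\theta^{1-s}]=\int_0^1\nu_s(p)\sum_{i,j}
\frac{|\langle e_i|(\rho_\theta-\rho_0)|e_j'\rangle|^2}{px_i+(1-p)y_j}\,dp .
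\end{equation}
For any operator $W$ on the output and reference, completing the square shows
that the sum is at least
\begin{equation}
2\theta\Re\Tr[W^\dag(\rho_\theta-\rho_0)]-\theta^2p\Tr[W^\dag\rho_0W]
-\theta^2(1-p)\Tr[W\rho_\theta W^\dag].
\end{equation}
By Fatou's lemma,
$\liminf_{\theta\to0}\theta^{-2}(1-\Tr[\rho_0^s\rho_\theta^{1-s}])
\geq\int_0^1\nu_s(p)I_p\,dp$, where
\begin{equation}
I_p:=\sup_W\big\{2\Re\langle W\Psi+W^\dag\Psi|\dot\Psi\rangle
-p\|W^\dag\Psi\|^2-(1-p)\|W\Psi\|^2\big\}\geq0 .
\label{eq:Ip}
\end{equation}
By Fatou's lemma again, it suffices to find a sequence of probes, independent
of $p$, such that $\liminf_{m\to\infty}I_p/m\geq J_p(\sigma)$ for each $p$.

Let $f$ be a smooth real function on the affine space of unit-trace Hermitian
operators on $A$. By rescaling a fixed bump function, we arrange that
$\int f^2\,d\tau=1$, that $f$ is supported within distance $m^{-1/4}$ of
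$\sigma$, and that $\int|\nabla f|^2d\tau=O(m^{1/2})$. For large $m$, every
$\tau$ in the support is positive definite. Identifying operators with vectors
in the usual way, we take as the probe the square-integrable function
$\tau\mapsto f(\tau)(\sqrt\tau)^{\otimes m}$, with the label $\tau$ kept in the
reference. Its Schmidt rank is finite, so a finite-dimensional reference
suffices. Then $\Psi(\tau)=f(\tau)(V\sqrt\tau)^{\otimes m}$, and the marginal
of $\Psi$ on $E^m$ is positive definite. For operators $Y_\tau:A\to BE$, define
\begin{equation}
\Psi[Y](\tau):=f(\tau)\sum_{i=1}^m(V\sqrt\tau)^{\otimes(i-1)}\otimes
Y_\tau\sqrt\tau\otimes(V\sqrt\tau)^{\otimes(m-i)} .
\end{equation}
In particular, $\dot\Psi=\Psi[D]$. If $V^\dag Y_\tau=V^\dag Z_\tau=0$, then the
cross terms vanish and
\begin{equation}
\langle\Psi[Y]|\Psi[Z]\rangle=m\int f^2\,\langle Y_\tau,Z_\tau\rangle_\tau\,d\tau .
\label{eq:isometry}
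\end{equation}

Fix $p$, let $X$ be the minimizer in \eqref{eq:Jp}, and put $P:=(D+XV)/p$ and
$Q:=(D-X^\dag V)/(1-p)$. Then $V^\dag P=V^\dag Q=0$. Stationarity says that
$\Tr[Z(V\sigma P^\dag-Q\sigma V^\dag)]=0$ for all $Z\in\cK$. Taking $Z=X$ gives
\begin{equation}
J_p(\sigma)=p\|P\|_\sigma^2+(1-p)\|Q\|_\sigma^2=\Re\langle P+Q,D\rangle_\sigma .
\label{eq:stationary}
\end{equation}
The annihilator of $\cK$ is the range of the complementary channel
$\cN^c(\cdot):=\Tr_B[V(\cdot)V^\dag]$. Hence
\begin{equation}
\Tr_B[V\sigma P^\dag-Q\sigma V^\dag]=\cN^c(\Xi)
\label{eq:multiplier}
\end{equation}
for some operator $\Xi$ on $A$, and taking the trace shows that $\Tr\Xi=0$. Let
$\partial_\Xi$ denote the derivative with respect to $\tau$ in the direction
$\Xi$, extended complex-linearly in $\Xi$.

Set $P_\tau:=P\sigma\tau^{-1}$ and $Q_\tau:=Q\sigma\tau^{-1}$, and let $\Tr'$
be the trace over everything except $E^m$. By \eqref{eq:multiplier} and an
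integration by parts,
\begin{equation}
\begin{aligned}
\Tr'\big[|\Psi\rangle\langle\Psi[P]|-|\Psi[Q]\rangle\langle\Psi|\big]
&=\int f^2\,\partial_\Xi\big(\cN^c(\tau)^{\otimes m}\big)d\tau\\
&=-2\int f\,(\partial_\Xi f)\,\cN^c(\tau)^{\otimes m}d\tau
=\Tr'\big[|\Omega\rangle\langle\Psi|\big],
\end{aligned}
\end{equation}
where $\Omega(\tau):=-2(\partial_\Xi f)(\tau)(V\sqrt\tau)^{\otimes m}$. By
Lemma~\ref{lem:W} in Appendix~\ref{app:lemma}, there is an operator $W$ with
$W\Psi=\Psi[Q]+\Omega$ and $W^\dag\Psi=\Psi[P]$. The vector $\Omega$ is
orthogonal to $\Psi[Q]$ and to $\dot\Psi$, and $\|\Omega\|^2=O(m^{1/2})$.
Inserting $W$ into \eqref{eq:Ip} and using \eqref{eq:isometry}, we obtain
\begin{equation}
\frac{I_p}{m}\geq2\Re\langle P+Q,D\rangle_\sigma
-\int f^2\big(p\|P_\tau\|_\tau^2+(1-p)\|Q_\tau\|_\tau^2\big)d\tau-O(m^{-1/2}).
\end{equation}
By \eqref{eq:stationary}, the right-hand side tends to $J_p(\sigma)$.
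\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\Phi_s(\sigma)$ is continuous in $s$, there are $s\in(0,1)$, $\sigma>0$,
and $\eta>0$ with $t:=sa+(1-s)b+\eta<\Phi_s(\sigma)$. Use
$\lfloor n/m\rfloor$ copies of the probe from Proposition~\ref{prop:probe}. By
\eqref{eq:audenaert}, some measurement makes the left-hand side of
\eqref{eq:direct} at most
\begin{equation}
e^{n\theta^2(t-\eta)}e^{-(n-m)t\theta^2}=e^{mt\theta^2}e^{-\eta n\theta^2}.
\end{equation}
The first factor on the right is at most two for small $\theta$.
\end{proof}

\subsection{Converse for sequential strategies}

The converse starts from the following observation.

\begin{lemma}
\label{lem:meta}
If an operator $C$ on $E^n$ satisfies $\langle\Psi_0|C|\Psi_\theta\rangle=1$,
then
\begin{equation}
\alpha_n\|C\Psi_\theta\|^2+\beta_n\|C^\dag\Psi_0\|^2\geq\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
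Since $C$ commutes with $\Lambda$,
\begin{equation}
1=\langle(I-\Lambda)\Psi_0|C\Psi_\theta\rangle
+\langle C^\dag\Psi_0|\Lambda\Psi_\theta\rangle
\leq\sqrt{\alpha_n}\,\|C\Psi_\theta\|+\sqrt{\beta_n}\,\|C^\dag\Psi_0\| .
\end{equation}
Now square and use $(x+y)^2\leq2(x^2+y^2)$.
\end{proof}

We construct a single $C$ that works for all strategies. Its building blocks
have the form $I+\theta X(z)+\theta^2F(z)$, where $X$ and $F$ are exponential
polynomials of operators on $E$, and the coefficients of $X$ lie in $\cK$.
Define
\begin{align}
A_+(z)&:=|X(z)V|^2+2\Re\big[V^\dag X(z)D+D^\dag X(z)V+V^\dag F(z)V\big],
\label{eq:Aplus}\\
A_-(z)&:=|X(z)^\dag V|^2+2\Re\big[V^\dag F(z)V\big].
\end{align}
Because $V^\dag XV=0$ and $V^\dag D=0$, we have the expansions
\begin{align}
|(I+\theta X+\theta^2F)V_\theta|^2&=I+\theta^2A_++o(\theta^2),\label{eq:exp1}\\
|(I+\theta X+\theta^2F)^\dag V|^2&=I+\theta^2A_-+o(\theta^2),\label{eq:exp2}\\
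V^\dag(I+\theta X+\theta^2F)V_\theta&=I+\theta^2V^\dag(D_2+XD+FV)+o(\theta^2).
\label{eq:exp3}
\end{align}

\begin{definition}
Let $s\in\mathbb{R}$ and $\eta>0$. The pair $(X,F)$ is admissible at $s$ with
margin $\eta$ if $V^\dag(D_2+X(0)D+F(0)V)=0$ and
\begin{equation}
A_+\leq(a-\eta)I\ \text{ on }\partial_+^s,\qquad
A_-\leq(b-\eta)I\ \text{ on }\partial_-^s .
\label{eq:admissible}
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:admissible}
If $s\in[0,1]$ and $sa+(1-s)b>\Phi(s)$, then some pair is admissible at $s$
with a positive margin.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:analytic}, there are $X$ and $\eta>0$ with
$\mathcal{C}_s(X)\leq(sa+(1-s)b-2\eta)I$. Let $A_\pm^0$ denote $A_\pm$ for this
$X$ and $F=0$, and put $G_*:=-V^\dag(D_2+X(0)D)$. By \eqref{eq:gauge},
$G_*\in\cS$, and the restriction of $A_\pm^0$ to $\partial_\pm^s$ is a
Hermitian trigonometric polynomial in $\Im z$ with coefficients in $\cS$.
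Expanding the squares in $\mathcal{C}_s(X)$, and using $\int X\,d\mu=X(0)$ and
$2\Re(V^\dag D_2)=-|D|^2$, gives
\begin{equation}
\int A_+^0\,d\mu_++\int A_-^0\,d\mu_-=\mathcal{C}_s(X)-2\Re G_* .
\label{eq:average}
\end{equation}

We next solve the Dirichlet problem
\begin{equation}
2\Re G=aI-A_+^0\ \text{ on }\partial_+^s,\qquad
2\Re G=bI-A_-^0\ \text{ on }\partial_-^s
\end{equation}
with $G(z)=Zz+\sum_kG_ke^{kz}$ and $Z$ Hermitian. For $k>0$, the coefficient of
$e^{ik\Im z}$ in $2\Re G(z)$ is $e^{k\Re z}G_k+e^{-k\Re z}G_{-k}^\dag$. The two
lines thus give two linear equations for $G_k$ and $G_{-k}^\dag$, with
determinant $2\sinh k\neq0$. The equations for $-k$ are their adjoints. The
constant term is $2Z\Re z+2\Re G_0$, which determines $Z$ and a Hermitian
$G_0$. So a solution exists, with finitely many rational frequencies and all
coefficients in $\cS$.

Integrating $2\Re G$ against $\mu$ and using \eqref{eq:average}, we get
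\begin{equation}
2\Re(G(0)-G_*)=(sa+(1-s)b)I-\mathcal{C}_s(X)\geq2\eta I .
\end{equation}
Hence $G(z)-G(0)+G_*$, used in place of $V^\dag F(z)V$, has the required value
$G_*$ at $z=0$ and satisfies \eqref{eq:admissible} with margin $2\eta$.

It remains to remove the term $Zz$. Write $Z=Z_+-Z_-$ with
$Z_+:=Z+\|Z\|I$ and $Z_-:=\|Z\|I$, which are positive semi-definite elements of
$\cS$. For rational $\delta>0$, replace $Zz$ by
\begin{equation}
Z_+\frac{e^{\delta z}-1}{\delta}+Z_-\frac{e^{-\delta z}-1}{\delta}.
\end{equation}
This vanishes at $z=0$. Since $\Re e^{\pm\delta z}\leq e^{\pm\delta\Re z}$, its
real part is at most $Z\Re z+O(\delta)I$, uniformly on both lines. For small
$\delta$ we are left with margin $\eta$ and with an exponential polynomial
whose coefficients lie in $\cS$. Any such polynomial has the form
$V^\dag F(z)V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
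\emph{Step 1: a continuous family of admissible pairs.} The functions $A_\pm$
are Lipschitz on vertical strips. So a pair that is admissible at $s$ remains
admissible, with half the margin, in a neighborhood of $s$. By
Lemma~\ref{lem:admissible} and compactness, finitely many such neighborhoods
cover an interval $[-\varepsilon,1+\varepsilon]$ with $\varepsilon>0$. The
pairs admissible at a given $s$ with a given margin form a convex set, because
$Y\mapsto|Y|^2$ is operator convex. A Lipschitz partition of unity therefore
gives pairs $(X^s,F^s)$, admissible at $s\in[-\varepsilon,1+\varepsilon]$ with
a common margin $3\eta$. Their coefficients $X_k^s$ and $F_k^s$ are Lipschitz
in $s$. The frequencies $k$ range over a fixed finite set of rationals, which
we take to include zero and which lies in a lattice
$\mathbb{L}=\delta\mathbb{Z}$.

\emph{Step 2: the operator $C$.} Let $\ell\geq1$ be a length, fixed in Step 3.
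Let $s(x)$ equal $1+\varepsilon$ for $x\leq0$ and $-\varepsilon$ for
$x\geq\ell$, and let it be linear in between. For $x\in\mathbb{L}$, set
\begin{equation}
M_k(x):=\delta_{k,0}\big(I+Y_\theta(x)\big)+\theta X_k^{s(x)}+\theta^2F_k^{s(x)},
\end{equation}
where $Y_\theta(x)$ is chosen so that
\begin{equation}
V^\dag\sum_kM_k(x)\,V_\theta=I .
\label{eq:normalized}
\end{equation}
Without $Y_\theta(x)$, the difference of the two sides lies in $\cS_\theta$ by
(K2), and it is $o(\theta^2)$ uniformly in $x$ by \eqref{eq:exp3} and
admissibility. By Lemma~\ref{lem:span}, we can take
$\sup_x\|Y_\theta(x)\|=o(\theta^2)$. Now sum over the walks from $0$ to $x$:
\begin{equation}
C_x:=\sum_{k_1+\cdots+k_n=x}M_{k_1}(0)\otimes M_{k_2}(k_1)\otimes\cdots\otimes
M_{k_n}(k_1+\cdots+k_{n-1}),
\end{equation}
and let $C:=\sum_xC_x$. In $\langle\Psi_0|C|\Psi_\theta\rangle$, the sum over
$k_n$ removes the last call by \eqref{eq:normalized}. The preceding isometry of
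the strategy then cancels, since it does not act on the environments. By
induction, $\langle\Psi_0|C|\Psi_\theta\rangle=1$ for every sequential
strategy.

\emph{Step 3: a bound for one call.} Define the weights
\begin{equation}
\omega_+(x):=\exp\int_0^x(1-s(u))\,du,\qquad
\omega_-(x):=\exp\Big(-\int_0^xs(u)\,du\Big).
\end{equation}
Both grow exponentially as $x\to\infty$ and as $x\to-\infty$. So there is a
finite $c_0$ with $\sum_{x\in\mathbb{L}}\omega_\pm(x)^{-2}\leq c_0$. Define
operators from $\ell^2(\mathbb{L})\otimes A$ to $\ell^2(\mathbb{L})\otimes BE$
by
\begin{align}
\mathsf{M}_+&:=\sum_{x,k}\frac{\omega_+(x+k)}{\omega_+(x)}
|x+k\rangle\langle x|\otimes M_k(x)V_\theta,\\
\mathsf{M}_-&:=\sum_{x,k}\frac{\omega_-(x+k)}{\omega_-(x)}
|x+k\rangle\langle x|\otimes M_k(x)^\dag V .
\end{align}
We claim that, for a sufficiently large $\ell$ and then for all small $\theta$,
\begin{equation}
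\|\mathsf{M}_+\|^2\leq e^{\theta^2(a-\eta)},\qquad
\|\mathsf{M}_-\|^2\leq e^{\theta^2(b-\eta)}.
\label{eq:one-call}
\end{equation}

We have $\mathsf{M}_+=(I+\theta\mathsf{X}+\theta^2\mathsf{F}+o(\theta^2))V_\theta$,
where
\begin{equation}
\mathsf{X}:=\sum_{x,k}\frac{\omega_+(x+k)}{\omega_+(x)}
|x+k\rangle\langle x|\otimes X_k^{s(x)}
\end{equation}
and $\mathsf{F}$ is defined likewise. These operators are bounded, and
$V^\dag\mathsf{X}V=0$. As in \eqref{eq:exp1},
$|\mathsf{M}_+|^2=I+\theta^2\mathsf{A}+o(\theta^2)$ in norm, where $\mathsf{A}$
is given by \eqref{eq:Aplus} with $\mathsf{X},\mathsf{F}$ in place of
$X(z),F(z)$. It is a band matrix whose band width and entries are bounded
independently of $\ell$.

For $u\in\mathbb{R}$, let $\mathsf{A}_u$ be the translation-invariant operator
obtained by replacing $s(x)$ with $s(u)$ and the ratio of weights with
$e^{k(1-s(u))}$. The Fourier transform on $\mathbb{L}$ sends the shift by $k$
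to $e^{ikt}$. It turns $\mathsf{A}_u$ into multiplication by
$A_+(1-s(u)+it)$, computed for the pair $(X^{s(u)},F^{s(u)})$. Hence
$\mathsf{A}_u\leq(a-3\eta)I$. Since $s(x)$ has slope $O(1/\ell)$, the
compressions of $\mathsf{A}$ and $\mathsf{A}_u$ to the window
$|x-u|\leq\sqrt\ell$ differ by $O(\ell^{-1/2})$ in norm.

We combine the windows by IMS localization \cite[Section~3.1]{CFKS87}. Take a
real Lipschitz function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$, and
let $\chi_u$ be multiplication by $\ell^{-1/4}\chi((x-u)/\sqrt\ell)$. Then
$\int\chi_u^2\,du=I$ and $1-\int\chi_u(x)\chi_u(y)\,du=O(|x-y|^2/\ell)$.
Because $\mathsf{A}$ is a band matrix,
\begin{equation}
\mathsf{A}=\int\chi_u\mathsf{A}\chi_u\,du+O(1/\ell)
\leq\big(a-3\eta+O(\ell^{-1/2})\big)I .
\end{equation}
Choose $\ell$ so that $\mathsf{A}\leq(a-2\eta)I$. The first bound in
\eqref{eq:one-call} then holds for small $\theta$.

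The argument for $\mathsf{M}_-$ is the same, with \eqref{eq:exp2} in place of
\eqref{eq:exp1}. For $s=s(u)$, the frozen ratio of weights is $e^{-ks}$, and
$\sum_ke^{k(-s+it)}(X_k^s)^\dag=X^s(-s-it)^\dag$. So the frozen operator is
multiplication by $A_-(-s-it)\leq(b-3\eta)I$.

\emph{Step 4: iteration.} Run the purified strategy with an extra register
$\ell^2(\mathbb{L})$, initially in $|0\rangle$, and with $\mathsf{M}_+$ in
place of each call. The ratios of weights telescope, and the result is
$\sum_x\omega_+(x)|x\rangle\otimes C_x\Psi_\theta$. By the Cauchy--Schwarz
inequality and \eqref{eq:one-call},
\begin{equation}
\|C\Psi_\theta\|^2\leq c_0\sum_x\omega_+(x)^2\|C_x\Psi_\theta\|^2
\leq c_0\,e^{n\theta^2(a-\eta)}.
\end{equation}
Using $\mathsf{M}_-$ instead gives
$\|C^\dag\Psi_0\|^2\leq c_0\,e^{n\theta^2(b-\eta)}$. Lemma~\ref{lem:meta} now
gives \eqref{eq:converse} with $c=1/(2c_0)$.
\end{proof}

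\subsection{Chernoff exponent, Hoeffding exponent, and query complexity}

\begin{conclusion}
\label{conc:main}
Let a smooth family satisfy (K1) and (K2). For both sequential and parallel
strategies,
\begin{equation}
\lim_{\theta\to0}\frac{\xi(\theta)}{\theta^2}=\Phi(1/2),
\label{eq:chernoff}
\end{equation}
and, for every $r>0$ with $r\neq\Phi(0)$,
\begin{equation}
\lim_{\theta\to0}\frac{B(r\theta^2,\theta)}{\theta^2}
=\sup_{s\in(0,1)}\frac{\Phi(s)-(1-s)r}{s}.
\label{eq:hoeffding}
\end{equation}
If $\Phi(1/2)>0$, then as $\theta$ and $\varepsilon$ tend to zero, at any
relative speed,
\begin{equation}
n(\varepsilon,\theta)=(1+o(1))\frac{\ln(1/\varepsilon)}{\theta^2\,\Phi(1/2)}.
\label{eq:queries}
\end{equation}
\end{conclusion}

\begin{proof}
Take $a=b$ in Theorem~\ref{thm:main}, and recall that
$\max_s\Phi(s)=\Phi(1/2)$. For $0\leq a<\Phi(1/2)$, a parallel strategy has
$\alpha_n+\beta_n\leq2e^{-n\theta^2a}$. For $a>\Phi(1/2)$, every sequential
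strategy has $\alpha_n+\beta_n\geq ce^{-n\theta^2a}$. Both bounds hold for all
$n$ and all small $\theta$, which gives \eqref{eq:chernoff} and
\eqref{eq:queries}.

Let $a_*\geq0$ be the supremum in \eqref{eq:hoeffding}. Part (i), with $b=r$
and any $0\leq a<a_*$, shows that the lower limit is at least $a_*$. If
$r<\Phi(0)$, then $\Phi_0(\sigma)>r$ for some $\sigma$, so $a_*=\infty$ and we
are done. Suppose that $r>\Phi(0)$ and $a>a_*$. Continuity of each
$\Phi_s(\sigma)$ at $s=1$ gives $\Phi(1)\leq a_*$, so part (ii) applies with
$b=r$. If $\beta_n\leq e^{-nr\theta^2}$, it gives
$\alpha_ne^{n\theta^2a}\geq ce^{\eta n\theta^2}-1$. Hence
$B(r\theta^2,\theta)\leq a\theta^2$ for small $\theta\neq0$.
\end{proof}

\subsection{Example: a phase followed by generalized amplitude damping}
\label{sec:gadc}

Suppose that $\Gamma:=\Gamma_0>0$, and write $\dot\Gamma:=\dot\Gamma_0$. As
shown in Appendix~\ref{app:gadc},
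\begin{equation}
J_p(\sigma)=\min_{Y:\,\Tr_BY=0}\Tr\Big[\sigma^T\Big(
\frac{Y^\dag\Gamma^{-1}Y}{p}
+\frac{(\dot\Gamma-Y)\Gamma^{-1}(\dot\Gamma-Y)^\dag}{1-p}\Big)\Big].
\label{eq:choi}
\end{equation}
The choice $Y=p\dot\Gamma$ bounds $J_p$ by the RLD Fisher information
$\widehat I_F=\|\Tr_B[\dot\Gamma\Gamma^{-1}\dot\Gamma]\|$, so that
$\Phi(1/2)\leq\widehat I_F/8$. For comparison, the geometric fidelity bound of
\cite{KW21} on $\xs(\theta)$ is $\theta^2\widehat I_F/4+o(\theta^2)$.

Now let $\cN_\theta$ be the unitary $e^{-i\theta\sigma_Z}$ followed by the
generalized amplitude damping channel with loss $\gamma\in(0,1)$ and noise
$N\in(0,1)$, as in \cite{KW21}. Its Choi operator is
\begin{equation}
\Gamma_\theta=\begin{bmatrix}
1-\gamma N&0&0&e^{-2i\theta}\sqrt{1-\gamma}\\
0&\gamma N&0&0\\
0&0&\gamma(1-N)&0\\
e^{2i\theta}\sqrt{1-\gamma}&0&0&1-\gamma(1-N)
\end{bmatrix}.
\end{equation}
Appendix~\ref{app:gadc} shows that
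\begin{equation}
\Phi(1/2)=\sup_{\lambda\in(0,1)}
\frac{S_\lambda}{4\big(1+\sqrt{S_\lambda/R_\lambda}\big)},
\label{eq:gadc}
\end{equation}
where
\begin{equation}
S_\lambda:=\frac{16(1-\gamma)}{\gamma\big(\frac N\lambda+\frac{1-N}{1-\lambda}\big)},
\qquad
R_\lambda:=\frac{4(1-\gamma)\big[1-\gamma(\lambda N+(1-\lambda)(1-N))\big]}
{\gamma^2N(1-N)} .
\end{equation}
For $N=1/2$ the optimum is at $\lambda=1/2$, and both Chernoff exponents equal
\begin{equation}
\frac{2(1-\gamma)}{\gamma\big(1+\sqrt{\gamma/(2-\gamma)}\big)}\,\theta^2+o(\theta^2).
\end{equation}
At $\gamma=1/5$ the coefficient of $\theta^2$ is exactly $6$. The geometric
fidelity bound gives $72$. The single-use Chernoff information, which is the
lower bound used in \cite{KW21}, gives at most $1$, because data processing
bounds it by its noiseless value $-\ln\cos^2\theta$. The two ends of
\eqref{eq:sandwich} are $4$ and $8$.

\section{Connections between estimation and discrimination}
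\label{sec:connections}

By Lemma~\ref{lem:span}, conditions (K1) and (K2) rule out Heisenberg scaling.
One might expect the absence of Heisenberg scaling to be all that
Conclusion~\ref{conc:main} needs. This section shows that it is not.

\subsection{A dichotomy for the sequential Chernoff exponent}
\label{sec:gap}

Duan, Feng, and Ying \cite{DFY09} showed that if the identity is not in the
span of the products of Kraus operators, then the two channels map some pair of
non-orthogonal inputs to orthogonal outputs. We combine their final step with a
heralded preparation of those inputs.

\begin{proposition}
\label{prop:gap}
Let two channels have Kraus operators $K_i$ and $K_j'$ with
$I\notin\operatorname{span}\{K_i^\dag K_j'\}_{i,j}$. Let $\lambda$ be the
smallest nonzero eigenvalue of either normalized Choi state. Then their
sequential Chernoff exponent is at least $-\ln(1-\lambda)$.
\end{proposition}

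\begin{proof}
There is an operator $\zeta$ with $\|\zeta\|_1=1$, $\Tr\zeta\neq0$, and
$\Tr[\zeta K_i^\dag K_j']=0$ for all $i,j$. By the singular value
decomposition, $\zeta=\Tr_R|\psi_1\rangle\langle\psi_0|$ for unit vectors
$\psi_0,\psi_1$ on $RA$, with overlap $c:=\Tr\zeta$. The output of the first
channel on $\psi_0$ is orthogonal to the output of the second on $\psi_1$.

Let $\Pi_0$ and $\Pi_1$ be the support projections of the Choi states. Neither
support contains the other, since otherwise $I$ would lie in the span. By
Jordan's lemma, the space is the orthogonal sum of three kinds of subspaces,
each invariant under both projections: the intersection of the supports; lines
on which at least one projection vanishes; and planes on which $\Pi_0$ and
$\Pi_1$ are distinct rank-one projections.

Use $n-1$ calls to prepare Choi states, and measure this decomposition on each.
Under either hypothesis, each outcome differs from the intersection with
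probability at least $\lambda$. A line identifies the channel. A plane leaves
one of two known pure states, according to the hypothesis, and the modulus of
their overlap is at most a fixed $c_1<1$. Fix $k$ with $c_1^k\leq|c|$. After
$k$ plane outcomes, we hold one of two known vectors whose overlap $c'$
satisfies $|c'|\leq|c|$. An isometry maps them to $\psi_0\otimes\varphi_0$ and
$\psi_1\otimes\varphi_1$, where $\langle\varphi_0|\varphi_1\rangle=c'/c$. The
last call then identifies the channel without error. The probability that this
procedure fails is at most $\sum_{j<k}\binom{n-1}{j}(1-\lambda)^{n-1-j}$.
\end{proof}

For a smooth family, $\lambda$ is continuous in $\theta$ because the Kraus rank
is constant. So the lower bound does not degrade as the channels approach each
other.

\begin{corollary}
\label{cor:dichotomy}
Let a smooth family have real-analytic Kraus operators and satisfy (K1). Either
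(K2) holds, and $\xs(\theta)$ and $\xp(\theta)$ both equal
$\theta^2\Phi(1/2)+o(\theta^2)$, or (K2) fails, and
$\liminf_{\theta\to0}\xs(\theta)>0$.

This applies to $\cN_\theta(\rho)=\cN(e^{-i\theta H}\rho e^{i\theta H})$ for
every channel $\cN$ and Hamiltonian $H$. For such a family, the first
alternative holds if and only if $H^k\in\cS$ for all $k\geq1$.
\end{corollary}

\begin{proof}
By analyticity, $\dim(\cS_\theta+\mathbb{C}I)$ is constant for small
$\theta\neq0$. So if (K1) holds and (K2) fails, then $I\notin\cS_\theta$ for
all such $\theta$. Now apply Conclusion~\ref{conc:main} or
Proposition~\ref{prop:gap}. In the Hamiltonian case,
$\cS_\theta=\cS e^{-i\theta H}$. Thus (K1) holds, and (K2) says that
$e^{i\theta H}\in\cS$ for all small $\theta$, which is equivalent to $\cS$
containing every power of $H$.
\end{proof}

Heisenberg scaling is excluded as soon as $H\in\cS$ \cite{ZJ21}. The two
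criteria coincide when $H$ has two eigenvalues, but they differ already for a
qutrit. Take $H=\operatorname{diag}(1,0,-1)$, and let $\cN$ be the unsharp
measurement with Kraus operators $|\pm\rangle\otimes\sqrt{I/2\pm H/4}$. Then
$\cS=\operatorname{span}\{I,H\}$ does not contain $H^2$. This family does not
admit Heisenberg scaling, and yet its sequential Chernoff exponent does not
tend to zero with $\theta$.

\subsection{A sequential advantage at leading order}
\label{sec:jump}

Finally, we show that (K1) is needed. Fix $\kappa\in(0,1)$. Let $\cN_\theta$
draw a uniform sign $x\in\{+1,-1\}$, output it in a classical register, and
apply to the input qubit the isometry
\begin{equation}
U_x^\theta|0\rangle=e^{ix\kappa\theta}|0\rangle,\qquad
U_x^\theta|1\rangle=\cos\theta\,|1\rangle+\sin\theta\,|2\rangle .
\end{equation}
Here $\cS=\mathbb{C}I$, while $\cS_\theta$ consists of all diagonal matrices
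for $0<|\theta|<\pi/2$. So (K2) holds and (K1) fails.

\begin{proposition}
\label{prop:jump}
For this family, the optimal SLD Fisher information of $n$ calls is $4n$ for
every $n$ and $\theta$, for both classes of strategies. For $0<|\theta|<\pi/2$,
\begin{equation}
\xp(\theta)=-\ln\cos^2\theta,\qquad
\xs(\theta)=\xp(\theta)
+\ln\Big(1+\frac{(\cos\kappa\theta-\cos\theta)^2}{\sin^2\kappa\theta}\Big).
\end{equation}
In particular,
$\lim_{\theta\to0}\xs(\theta)/\xp(\theta)=(1+\kappa^2)^2/(4\kappa^2)$, which
takes every value in $(1,\infty)$.
\end{proposition}

\begin{proof}
The Kraus operators $|x\rangle\otimes U_x^\theta/\sqrt2$ give
$V_\theta^\dag\dot V_\theta=0$ and
$|\dot V_\theta|^2=\operatorname{diag}(\kappa^2,1)$. The derivative of the
purified final state is therefore a sum of $n$ orthogonal vectors of norm at
most one. So the Fisher information is at most $4n$, as in \cite{DM14}, and the
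input $|1\rangle^{\otimes n}$ attains this value.

Consider a purified discrimination strategy that keeps a record of the signs.
The signs are uniform under both hypotheses. Conditioned on them, the two
states after $j$ calls are pure, with some overlap $c_j$. The least average
error probability is $\mathbb{E}\big[1-\sqrt{1-|c_n|^2}\big]/2$, which lies
between $\mathbb{E}|c_n|^2/4$ and $\mathbb{E}|c_n|^2/2$.

For a parallel strategy with probe $\psi$,
\begin{equation}
\mathbb{E}\,c_n=\langle\psi|\operatorname{diag}(\cos\kappa\theta,\cos\theta)^{\otimes n}
|\psi\rangle\geq\cos^n\theta .
\end{equation}
Hence $\mathbb{E}|c_n|^2\geq\cos^{2n}\theta$, with equality for
$|1\rangle^{\otimes n}$. This gives $\xp$.

For a sequential strategy, let $\psi_0$ and $\psi_1$ be the conditional states
just before call $j+1$. Put $u:=\langle\psi_0|(|0\rangle\langle0|_A)|\psi_1\rangle$
and $d:=\cos\kappa\theta-\cos\theta>0$. Then
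$c_{j+1}=c_j\cos\theta+u(d+ix\sin\kappa\theta)$. Averaging over the new sign
and minimizing over $u$, we get
\begin{equation}
\mathbb{E}_x|c_{j+1}|^2=|c_j\cos\theta+ud|^2+|u|^2\sin^2\kappa\theta
\geq q|c_j|^2,\qquad
q:=\frac{\cos^2\theta\,\sin^2\kappa\theta}{d^2+\sin^2\kappa\theta}.
\end{equation}
Thus $\xs\leq-\ln q$. Equality holds for $u=-wc_j$, where
$w:=d\cos\theta/(d^2+\sin^2\kappa\theta)>0$, and then
$|c_{j+1}|^2=q|c_j|^2$ for both signs.

This value of $u$ can be realized whenever $(1+2w)|c_j|\leq1$. Choose unit
vectors with
$\langle f_0|f_1\rangle=-\langle e_0|e_1\rangle=(1+2w)c_j$, and set
\begin{equation}
\psi_i=\sqrt{\frac{w}{1+2w}}\,|0\rangle|e_i\rangle
+\sqrt{\frac{1+w}{1+2w}}\,|1\rangle|f_i\rangle .
\end{equation}
These vectors have overlap $c_j$, so an isometry produces them from the current
pair, and they have $u=-wc_j$. A number of initial calls with input $|1\rangle$,
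independent of $n$, brings $|c_j|$ below $1/(1+2w)$. It then stays below,
because $q<1$. Hence $\xs=-\ln q$.
\end{proof}

The optimal strategy gives the projection $|0\rangle\langle0|$ the negative
weak value $u/c_j=-w$, in the terminology of \cite{AAV88}. This is possible
only after the two conditional states have moved a finite distance apart, which
is why the Fisher information does not detect the advantage.

\section{Conclusion}
\label{sec:conclusion}

For smooth families of constant Kraus rank satisfying (K1) and (K2), we have
found the channel analogue of the expansion \eqref{eq:classical}, together with
its Hoeffding and query complexity counterparts. Katariya and Wilde \cite{KW21}
asked whether sequential strategies improve the Chernoff and Hoeffding
exponents. In general they can \cite{HHLW10,SHW22}. For nearby members of such a
family, and so for smooth families with finite RLD Fisher information, any
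improvement in the Chernoff exponent is of lower order. The same holds for the
Hoeffding exponent at the rates covered by \eqref{eq:hoeffding}.

Several questions remain. We have no general formula when (K2) holds and (K1)
fails, and Proposition~\ref{prop:jump} shows that two different formulas would
be needed. We have not treated points at which the Kraus rank changes, and we
do not know the true order of $\xs-\xp$ under (K1) and (K2). Finally, Steps~2
and~4 of the converse use the order of the calls, so it is open whether
Theorem~\ref{thm:main} extends to the processes without definite causal order
studied in \cite{HW26}.

\appendix

\section{Technical lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:W}
Let $\Psi,\varphi,\varphi'\in\mathcal{H}\otimes E$, where $E$ is
finite-dimensional and $\Tr_{\mathcal{H}}|\Psi\rangle\langle\Psi|>0$. If
$\Tr_{\mathcal{H}}|\varphi\rangle\langle\Psi|
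=\Tr_{\mathcal{H}}|\Psi\rangle\langle\varphi'|$, then there is a finite-rank
operator $W$ on $\mathcal{H}$ with $W\Psi=\varphi$ and $W^\dag\Psi=\varphi'$.
\end{lemma}

\begin{proof}
Fix a basis of $E$, and regard $\Psi,\varphi,\varphi'$ as operators $M,N,N'$
from $E$ to $\mathcal{H}$. The hypotheses say that $M$ is injective and that
$M^\dag N=N'^\dag M$. Let $M^+:=(M^\dag M)^{-1}M^\dag$, so that $MM^+$ is the
projection onto the range of $M$. Set
\begin{equation}
W:=NM^++(M^+)^\dag N'^\dag(I-MM^+).
\end{equation}
Then $WM=N$, and
$W^\dag M=(M^+)^\dag M^\dag N'+(I-MM^+)N'=N'$.
\end{proof}

\section{Choi form of the information and the generalized amplitude damping
channel}
\label{app:gadc}

\begin{proof}[Proof of \eqref{eq:choi}]
For $Z=\sum_jZ_j\otimes|j\rangle_E$, let $\widetilde Z$ be the matrix whose
$j$th column is the vectorization of $Z_j$. Then
$\|Z\|_\sigma^2=\Tr[\sigma^T\widetilde Z\widetilde Z^\dag]$,
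$\Gamma=\widetilde V\widetilde V^\dag$, and
$\dot\Gamma=\widetilde D\widetilde V^\dag+\widetilde V\widetilde D^\dag$. The
matrix $\widetilde V$ is invertible because $\Gamma>0$. For an operator $X$ on
$E$, let $P:=D+XV$, $Q:=D-X^\dag V$, and $Y:=\widetilde V\widetilde P^\dag$.
The map $X\mapsto Y$ is a bijection, and $\Tr_BY=(P^\dag V)^T$ vanishes exactly
when $X\in\cK$. Also, $\dot\Gamma-Y=\widetilde Q\widetilde V^\dag$. Hence
$Y^\dag\Gamma^{-1}Y=\widetilde P\widetilde P^\dag$ and
$(\dot\Gamma-Y)\Gamma^{-1}(\dot\Gamma-Y)^\dag=\widetilde Q\widetilde Q^\dag$,
which turns \eqref{eq:Jp} into \eqref{eq:choi}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gadc}]
Both $\Gamma$ and $\dot\Gamma$ commute with
$e^{it\sigma_Z}\otimes e^{-it\sigma_Z}$. By concavity of $\Phi_{1/2}$, we may
take $\sigma=\operatorname{diag}(\lambda,1-\lambda)$. By convexity, we may then
take $Y$ in \eqref{eq:choi} to commute with the same unitaries. Since
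$\Tr_BY=0$, such a $Y$ is determined by the four numbers
$y_{ij}:=\langle ii|Y|jj\rangle$, and its remaining diagonal entries are
$-y_{00}$ and $-y_{11}$.

Put $c:=\sqrt{1-\gamma}$. In the coordinates $(y_{00},y_{10},y_{01},y_{11})$,
the Sherman--Morrison formula shows that the form
$\Tr[\sigma^TY^\dag\Gamma^{-1}Y]$ has matrix $\Sigma^{-1}$, where
\begin{equation}
\Sigma=\frac{\gamma N}{\lambda}\begin{bmatrix}1-\gamma N&c\\c&1\end{bmatrix}
\oplus\frac{\gamma(1-N)}{1-\lambda}
\begin{bmatrix}1&c\\c&1-\gamma(1-N)\end{bmatrix}.
\end{equation}
The form $\Tr[\sigma^TY\Gamma^{-1}Y^\dag]$ has matrix $\Sigma'^{-1}$, where
$\Sigma'$ is obtained from $\Sigma$ by exchanging $y_{01}$ and $y_{10}$. The
coordinate vector of $\dot\Gamma$ is $v=2ic\,(0,1,-1,0)^T$. Therefore
\begin{equation}
J_p(\sigma)=v^\dag\big(p\Sigma+(1-p)\Sigma'\big)^{-1}v .
\end{equation}
The vector $v$ spans the subspace that is odd under the exchange. With respect
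to the even and odd subspaces, $p\Sigma+(1-p)\Sigma'$ has the same diagonal
blocks as $\Sigma$, and its off-diagonal blocks are multiplied by $2p-1$.
Taking a Schur complement shows that $1/J_p$ is affine in $(2p-1)^2$. The
displayed formula gives $S_\lambda$ at $p=1/2$ and $R_\lambda$ at $p=1$. Thus,
with $y=2p-1$,
\begin{equation}
\Phi_{1/2}(\sigma)=\frac{S_\lambda}{4\pi}\int_{-1}^1
\frac{\sqrt{1-y^2}}{1-(1-S_\lambda/R_\lambda)y^2}\,dy
=\frac{S_\lambda}{4\big(1+\sqrt{S_\lambda/R_\lambda}\big)} .
\end{equation}
Taking the supremum over $\lambda$ gives \eqref{eq:gadc}.
\end{proof}

\end{document}
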